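# Tight Bounds for Segmentations of Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-segmentation of a matrix (2D-signal) $D$ with $N$ entries splits it into at most $k$ rectangles and gives each a real label. Its loss is its squared distance to $D$. Jubran, Sanches, Newman and Feldman base their coreset for this loss on a rough solution with many more than $k$ rectangles. They leave open whether a constant factor approximation with $k$ rectangles can be computed efficiently.

We determine the trade-off between loss and extra rectangles. For every $j\ge0$, a polynomial time algorithm finds a $(k+j)$-segmentation whose loss is $O(1+kN/(j+1)^2)$ times that of the best $k$-segmentation. Improving this factor by $N^\delta$ is NP-hard, for all polynomial growth rates at which $j$ grows more slowly than $k$. In particular, without extra rectangles, the factor $O(N^2)$ is achievable and $N^{2-\delta}$ is NP-hard.

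For binary $n\times n$ signals the threshold is $n$, up to factors polynomial in $k$. We also show that the $\varepsilon^{-4}$ dependence of their coreset is optimal for summaries that average over the blocks of a partition.

## 1 Introduction

Approximating a matrix by a few constant rectangles is a basic task in regression, image compression and the construction of database histograms. A decision tree produces its rectangles by recursive cuts. A segmentation may use any partition into rectangles.

**Why segmentations?** The coreset of Jubran et al. [1] is designed for this larger family. It approximates the loss of every $k$-segmentation within $1\pm\varepsilon$ and has size $(k\log N)^{O(1)}/\varepsilon^4$. Its construction has two main steps: a rough approximation of the optimal segmentation, and a balanced partition of the matrix into blocks.

**The goal** of this paper is to find how far these two steps can be improved.

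### 1.1 Segmentations and their approximation

An $n\times m$ signal $D$ is a matrix with $N=nm$ entries. Inputs to algorithms have integer entries, and $\|\cdot\|$ is the Frobenius norm.

**Definition 1 ($k$-segmentation).** A real $n\times m$ matrix $s$ is a *$k$-segmentation* if it is constant on each part of some partition into at most $k$ rectangles. The least such $k$ is denoted by $\mathrm{rect}(s)$. The *loss* of $s$ is $\ell(D,s)=\|D-s\|^2$, and $\mathrm{opt}_k(D)$ is the least loss of a $k$-segmentation.

**Definition 2 ($(\alpha,\beta)_k$-approximation [1]).** An *$(\alpha,\beta)_k$-approximation* of $D$ is a $\beta k$-segmentation of loss at most $\alpha\cdot\mathrm{opt}_k(D)$. We write $\beta k=k+j$ and call $j$ the *surplus*.

**Previous work.** Lemma 5 of [1] gives $\alpha=O(k\log N)$ and $\beta=k^{O(1)}\log^2N$ in $O(kN)$ time. With a larger polynomial running time, $\alpha=1$ and $\beta=2$ follow from binary space partitions and dynamic programming [2, 3]. Related statistical estimators are studied in [4, 5].

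For $\beta=1$, exact optimization is NP-hard [2], but zero loss can be recognized in polynomial time [6, 7, 8]. Hardness of approximation therefore cannot come from the zero-loss case. Constant factor hardness is known for a different objective, the maximum weight of a rectangle [9, 10]. We know of no earlier result that excludes a constant factor for least squares.

This raises three questions. **(i):** What is the best $\alpha$ when $\beta=1$? **(ii):** How does it fall as the surplus grows? **(iii):** Can a better partition reduce the $\varepsilon^{-4}$ in the coreset size?

### 1.2 Our Contribution

**(i):** A deterministic polynomial time algorithm with surplus $j$ and $\alpha=O(1+kN/(j+1)^2)$; see Theorem 6.

**(ii):** A matching lower bound; see Theorem 10. Suppose that $k\approx N^a$ and $j+1\approx N^b$, where $0\le b<a\le1$. Unless P = NP, the optimal exponent of $N$ in $\alpha$ is
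$$1+a-2b.$$
The condition $b<a$ cannot be dropped, since surplus $k$ already allows $\alpha=1$.

**(iii):** A threshold for binary $n\times n$ signals with $\beta=1$. The factor $O(kn)$ is achievable, while $k^\gamma n^{1-\delta}$ is NP-hard for all constants $\gamma,\delta>0$; see Theorem 12.

**(iv):** A proof that coresets which average over the blocks of a partition need $\Theta(k^2/\varepsilon^4)$ blocks in the worst case; see Theorem 14.

### 1.3 Novel technique: least squares meet visibility drawings

When a region with holes is partitioned into rectangles, a cut must leave every corner of every hole. A cut that joins two corners saves one rectangle. This classical observation underlies the zero-loss algorithms [6, 7].

We arrange the holes so that the only such cuts are horizontal bars, one for each vertex of a planar graph. The other corners supply vertical cuts at no additional cost. The labels rise from left to right, so a small loss requires frequent vertical cuts in every row.

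The bars of two adjacent vertices shield the strip between them from these vertical cuts. Using both bars leaves a long stretch of the slope uncut, and the loss of that stretch is cubic in its length. A partition with few rectangles and a small loss therefore encodes a large independent set.

### 1.4 Preliminaries

We write $[n]=\{1,\dots,n\}$ and draw the entry in row $i$ and column $c$ as the square $[c-1,c]\times[i-1,i]$. We use three known facts.

**Fact 3 [6, 7, 8].** For every matrix $z$, a partition attaining $\mathrm{rect}(z)$ can be computed in polynomial time.

This is the minimum rectangle partition algorithm, applied to each connected region of equal entries.

**Fact 4 [2, 3].** A $2k$-segmentation of loss at most $\mathrm{opt}_k(D)$ can be computed in polynomial time.

Indeed, every partition into $k$ rectangles is refined by a tree with at most $2k$ leaves, and dynamic programming finds the best tree of that size.

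**Fact 5.** Deciding whether a planar graph has an independent set of size $\kappa$ is NP-complete [11]. Every planar graph has a *visibility drawing*, computable in polynomial time [12, 13]. In this drawing the vertices are disjoint horizontal segments, and each edge is a vertical segment that joins its two vertices and meets no other vertex.

Throughout, $G$ is a planar graph with $v$ vertices, $e\le3v$ edges and no isolated vertices. Its independence number is $\mathrm{ind}(G)$, and $\kappa\in[v]$. We may assume that $v$ exceeds any given constant.

Number the vertices from bottom to top and the edges from left to right, breaking ties arbitrarily. Let $I_x\subseteq[e]$ be the smallest interval that contains all the edges at vertex $x$. Then
$$\text{if edge } f \text{ joins } u<w \text{ and } u<x<w,\ \text{ then } f\notin I_x, \tag{1}$$
since otherwise the segments of $f$ and $x$ would meet.

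**Paper organization.** Section 2 gives the algorithm, and Section 3 the matching lower bound. Section 4 treats binary signals, and Section 5 treats partitions into blocks. Section 6 concludes. Full proofs are in the appendix.

## 2 Bi-criteria Approximation

**Theorem 6 (Upper bound).** For every signal $D$ and integers $k\ge1$ and $j\ge0$, Algorithm 1 runs in polynomial time and returns a $(k+j)$-segmentation $z$ with
$$\ell(D,z)\le O\!\left(1+\frac{kN}{(j+1)^2}\right)\cdot\mathrm{opt}_k(D).$$

> **Algorithm 1: Round-and-Tile$(D,k,j)$**
>
> 1. If $\mathrm{rect}(D)\le k+j$, return $D$.
> 2. Compute the $2k$-segmentation $s'$ of Fact 4.
> 3. For every power of two $T\in[1/N,\,288N\|D\|]$ and every value $\theta$ of $s'$, form the matrix $z=\theta+T\lfloor(s'-\theta)/T\rfloor$.
> 4. Among these matrices with $\mathrm{rect}(z)\le k+j$, return one of least loss.

**Overview of Algorithm 1.** The algorithm rounds $s'$ to a grid of spacing $T$ and solves the zero-loss problem on the result. The offset is chosen by the shifting method [14]. On average over the offset, rounding separates $s'$ from the optimal solution in only $O(\sqrt{k\cdot\mathrm{opt}_k(D)}/T)$ optimal rectangles. Retiling these one at a time could be expensive, since each may be crossed by many rectangles of $s'$. We show that their union can be retiled cheaply.

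## 3 Lower Bound Construction

**Definition 7 (Board).** A *board* is a rectangular frame with $h$ pairwise disjoint closed rectangles, called *holes*, in its interior. All coordinates are integers. The closure of the rest of the frame is the *ground*.

A *chord* is an axis-parallel segment that joins two hole corners through the interior of the ground.

Given a partition of the ground into rectangles, a *cut* is the closure of a maximal open segment that lies in the interior of the ground and is covered by sides of the rectangles. A cut is *loose* if neither end is a hole corner. A *crossing* is a point interior to two cuts.

The next lemma is the classical count of [6, 7], with the loose cuts and crossings retained.

**Lemma 8.** Consider a board with $h$ holes.

(i) Suppose that a partition of the ground has $g$ cuts that are chords, $\lambda$ loose cuts and $\chi$ crossings. Then it has at least $3h+1-g+\lambda+\chi$ rectangles.

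(ii) Draw $g$ pairwise disjoint chords. From every other hole corner, draw a vertical segment into the ground until it meets a drawn chord or the boundary of the ground. The result is a partition of the ground into at most $3h+1-g$ rectangles.

**The construction.** Let $t\ge8v$ and $W\ge1$ be integers, and put
$$L=1+\lfloor\log_2(et)\rfloor,\qquad H=2L+4,\qquad p=4v+3.$$

1. **Levels.** The frame has $n=(v+1)H$ rows. For $0\le i\le v$, *level* $i$ is the strip between heights $iH$ and $(i+1)H$.
2. **Bands and periods.** The columns form $e$ *bands*, one for each edge, in order. A band consists of $t$ *periods*. A period is a *narrow part* of $p$ columns followed by a *wide part* of $W$ columns.
3. **Anchors.** Vertex $u$ has two unit square holes, each in column $2v+2+2u$ of its period. One is in the first period of band $\min I_u$, directly above height $uH$. The other is in the last period of band $\max I_u$, directly below height $uH$. The chord between them is the *bar* of $u$.
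4. **Teeth.** In the band of an edge joining $u<w$, every period has one hole, called a *tooth*, on each level $i\notin\{u,\dots,w-1\}$. It lies in column $2i+2$ of the period and is centered at height $iH+H/2$. The $q$th tooth from the left on its level extends $1+\nu(q)$ above and below its center, where $2^{\nu(q)}$ is the largest power of two dividing $q$.
5. **Labels.** The periods are numbered $1,\dots,et$ from left to right. Each ground entry is labeled by the number of its period.

Let $K=4h+1-\kappa$. A partition of the frame into rectangles is *pure* if no rectangle contains both ground and hole entries. Its loss is the least loss on the ground of a segmentation with that partition.

**Lemma 9.**

(i) Every pure partition has at least $K-v$ rectangles.

(ii) If $\mathrm{ind}(G)\ge\kappa$, some pure partition with at most $K$ rectangles has loss at most $npet$.

(iii) If $\mathrm{ind}(G)<\kappa$, every pure partition with at most $K$ rectangles has loss at least $Wt^3/(1024v^3)$.

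**Some intuition behind the parameters.** We place $2j+1$ boards side by side, so that a surplus of $j$ cannot repair all of them. Up to factors polynomial in $v$ and $\log t$, we then have $k\approx(j+1)t$ and $N\approx(j+1)tW$. The gap in Lemma 9 is about $Wt^2\approx kN/(j+1)^2$, which is the factor in Theorem 6.

**Theorem 10 (Lower bound).** Fix rationals $0\le b<a\le1$ and $\delta>0$. Given a signal $D$ and integers $k,j,A$, it is NP-hard to distinguish between
$$\mathrm{opt}_k(D)\le A\qquad\text{and}\qquad \mathrm{opt}_{k+j}(D)>N^{-\delta}\cdot\frac{kN}{(j+1)^2}\cdot A.$$
This holds for instances with labels bounded by a polynomial in $N$, with $|\log_Nk-a|\le\delta$ and $|\log_N(j+1)-b|\le\delta$, and with $j=0$ when $b=0$.

**Corollary 11.** For every $\delta>0$, approximating $\mathrm{opt}_k(D)$ within $N^{2-\delta}$ is NP-hard. For square signals, approximating it within $N^{1-\delta}$ is NP-hard.

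## 4 Binary Signals

The construction above uses long signals with many different labels. Polynomial hardness persists for square black-and-white images.

**Theorem 12 (Binary signals).** Consider signals with entries in $\{0,1\}$.

(i) A $k$-segmentation of loss at most $12k\min(n,m)\cdot\mathrm{opt}_k(D)$ can be computed in polynomial time.

(ii) For all constants $\gamma,\delta>0$, approximating $\mathrm{opt}_k(D)$ within $k^\gamma n^{1-\delta}$ is NP-hard for $n\times n$ signals.

**Overview of the reduction.** Each edge becomes a thin horizontal hole, called a *rod*. A vertical chord leaves its right end and crosses the bar of one endpoint of the edge. Lengthening the rod by one entry replaces this chord with one that crosses the bar of the other endpoint. We stretch the picture so that these single entries are the only useful changes that remain cheap.

The reduction has $k=O(v)$. Under the Exponential Time Hypothesis, planar independent set has no $2^{o(\sqrt v)}$ time algorithm [15]. Under that hypothesis, the factor in (ii) therefore cannot be attained in time $2^{o(\sqrt k)}N^{O(1)}$, with or without a coreset.

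## 5 Balanced Partition

For a partition $\mathcal B$ of $D$ into rectangular blocks, let $\bar D$ replace each entry by the mean of its block.

**Definition 13 (Block coreset).** Put $\tilde\ell(s)=\|D-\bar D\|^2+\|\bar D-s\|^2$. The partition $\mathcal B$ is a *$(k,\varepsilon)$-block coreset* if $|\tilde\ell(s)-\ell(D,s)|\le\varepsilon\,\ell(D,s)$ for every $k$-segmentation $s$.

In the terminology of [1], $\tilde\ell$ is the loss of the smoothed coreset that spreads each block's weights evenly over the block. The proof of their Lemma 14 covers every smoothing, so their balanced partition is a block coreset.

**Theorem 14.** Let $k\ge3$ and $0<\varepsilon\le1/30$.

(i) Every signal has a $(k,\varepsilon)$-block coreset with $O(k^2/\varepsilon^4)$ blocks.

(ii) Some signal requires $\Omega(k^2/\varepsilon^4)$ blocks, even if the queries are restricted to $k$-trees.

This lower bound concerns block coresets only. Linear sketches, for example, have a quadratic dependence on $1/\varepsilon$ [16].

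## 6 Conclusions and Future Work

The extra rectangles in the first step of [1] are necessary unless P = NP. While the surplus $j$ is polynomially smaller than $k$, the best approximation factor is $kN/(j+1)^2$, up to arbitrarily small powers of $N$. In the second step, block averaging allows the logarithms to be removed, but not the $\varepsilon^{-4}$.

We have not determined the best factor for a constant $1<\beta<2$. Our bounds also leave a gap for square signals with unrestricted labels, and in the dependence on $k$ for binary signals.

## A Bi-criteria Approximation

**Notations.** We allow matrices with blank entries, and regard all entries outside the frame as blank. A blank is treated as one more value. A grid point is *straight* if the $2\times2$ array around it has two constant rows or two constant columns.

**Observation 15.** If a matrix has $r$ points that are not straight, its nonblank entries can be partitioned into at most $2r$ constant rectangles.

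*Proof.* Split every row into maximal constant nonblank runs. Merge runs in consecutive rows that have the same columns and value.

Suppose that all the grid points on the top side of a resulting rectangle are straight. At either end of this side the two lower entries differ, so both columns are constant. At an inner point the two lower entries agree, so the two upper entries agree. Hence the row above contains the same maximal run, and it would have been merged.

Thus every top side contains a point that is not straight. A point lies on at most two top sides. ∎

**Proof of Theorem 6.** Assume that Line 1 does not return, and put $\Lambda=\mathrm{opt}_k(D)$. Then $k+j<N$. Since the labels are integers, $1/2\le\Lambda\le\|D\|^2$. Line 3 therefore tries a value $T$ with
$$\frac{144\sqrt{k\Lambda}}{j+1}<T\le\frac{288\sqrt{k\Lambda}}{j+1}. \tag{2}$$

Let $s^*$ be an optimal $k$-segmentation, and let $\mathcal R$ and $\mathcal R'$ be the partitions of $s^*$ and $s'$. By the triangle inequality, $\|s'-s^*\|\le2\sqrt\Lambda$.

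Choose $\theta$ uniformly from $[0,T)$. Round $s'$ and $s^*$ down to $\theta+T\mathbb Z$, obtaining $z$ and $z^*$. An entry is *wrong* if $z$ and $z^*$ differ there. It is *special* if it touches a corner of a rectangle of $\mathcal R\cup\mathcal R'$. A rectangle of $\mathcal R$ is *spoiled* if it contains a wrong entry. Let $\sigma$ count the spoiled rectangles, and let $\omega$ count the wrong special entries.

**Claim.** $\mathrm{rect}(z)\le k+8(\sigma+\omega)$.

*Proof.* Let $U$ be the union of the spoiled rectangles. Let $z_U$ equal $z$ on $U$ and be blank elsewhere. Consider a grid point $P$ that is not a corner of a spoiled rectangle and touches no wrong special entry. We show that $P$ is straight in $z_U$.

**Case (i): $P$ touches no wrong entry.** Around $P$, the matrix $z_U$ is then constant on each spoiled rectangle. A spoiled rectangle that contains one of the four entries contains all four or exactly two adjacent ones. In the latter case, the other two entries lie in one spoiled rectangle or are both blank. So $P$ is straight.

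**Case (ii): $P$ touches a wrong entry.** This entry is not special, so $P$ is not a corner in either partition. If $P$ is on the frame, its two entries lie in a common rectangle of each partition, and $P$ is straight.

Otherwise, $P$ is straight in $z$. If all four entries are in $U$, we are done. If not, two adjacent entries are in $U$, and the other two lie in one unspoiled rectangle. The matrix $z$ is constant on the latter pair. Being straight at $P$, it is also constant on the former pair. So $P$ is straight in $z_U$.

Hence at most $4(\sigma+\omega)$ points are not straight. Observation 15 tiles $U$ with at most $8(\sigma+\omega)$ rectangles, and the unspoiled rectangles tile the rest. ∎

For $R\in\mathcal R$, let $\rho_R=\max_R|s'-s^*|$. If $R$ is spoiled, a point of $\theta+T\mathbb Z$ lies within $\rho_R$ of the value of $s^*$ on $R$. By Cauchy–Schwarz,
$$\mathbb E\,\sigma\le\sum_R\frac{2\rho_R}{T}\le\frac{2\sqrt k\,\|s'-s^*\|}{T}\le\frac{4\sqrt{k\Lambda}}T.$$
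There are at most $48k$ special entries, and an entry $x$ is wrong with probability at most $|s'(x)-s^*(x)|/T$. Thus
$$\mathbb E\,\omega\le\frac{\sqrt{48k}\,\|s'-s^*\|}T\le\frac{14\sqrt{k\Lambda}}T.$$
By (2), $\mathbb E\,8(\sigma+\omega)<j+1$. So some offset gives $\mathrm{rect}(z)\le k+j$.

Increase this offset, if necessary, until $\theta+T\mathbb Z$ first contains a value of $s'$. This does not change which entries of $z$ are equal, so $\mathrm{rect}(z)$ is unchanged. The resulting matrix is one of those formed in Line 3. Its loss is at most
$$2\|D-s'\|^2+2NT^2\le\left(2+2\cdot288^2\,\frac{kN}{(j+1)^2}\right)\Lambda.$$

**Computational time:** There are $O(k\log(N\|D\|))$ candidates, and each is tested by Fact 3. ∎

## B Lower Bound Construction

**Proof of Lemma 8.**

**Proof of (i):** Suppose that the partition has $r$ rectangles and $S$ cuts. We count the $4r$ right angles of the rectangles by location.

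- A corner of the frame contributes $1$.
- At a hole corner, $i\in\{1,2\}$ cuts end, and the contribution is $2i-1$.
- Any other end of a cut is a T-junction. Exactly one cut ends there, and the contribution is $2$.
- A crossing contributes $4$.

No other point contributes. The cuts have $2S$ ends, so $4r=4+4S-4h+4\chi$, that is, $r=1+S-h+\chi$.

Each of the $4h$ hole corners is an end of some cut. Hence $4h\le2g+(S-g-\lambda)$, or $S\ge4h-g+\lambda$. Substituting gives (i).

**Proof of (ii):** A drawn segment leaves every hole corner, and no segment has a dangling end. So no face has a reflex angle, and every face is a rectangle. Count one right angle for each corner of the frame or of a hole. The far end of each of the $4h-2g$ vertical segments adds at most two more. Hence $4r\le4+4h+2(4h-2g)$. ∎

**Proof of Lemma 9.** We first show that the bars are the only chords. A chord joins two holes with collinear sides. Distinct holes occupy distinct nonadjacent columns, so there is no vertical chord.

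The teeth of level $i$ lie between heights $iH+2$ and $(i+1)H-2$. A horizontal chord must therefore join the two anchors of a vertex, or two equally tall teeth of one level. Between two integers with the same value of $\nu$ there is an integer with a larger value. So a taller tooth blocks every segment of the second kind.

**Proof of (i):** The holes need at least $h$ rectangles. By Lemma 8(i), the ground needs at least $3h+1-v$. The sum is at least $K-v$.

**Proof of (ii):** Let $J$ be an independent set of size $\kappa$. Apply Lemma 8(ii) to its bars, and add the holes. This gives a pure partition with at most $K$ rectangles.

Fix a period in the band of an edge $f$ that joins $u<w$. The heights $xH$ with $x\in J$ and $f\in I_x$ divide the period into horizontal slabs. We claim that every slab contains a tooth. Levels $0$ and $v$ have teeth, so a slab without one would lie between heights $x_1H$ and $x_2H$ with $u\le x_1<x_2\le w$. By (1), $x_1=u$ and $x_2=w$. This contradicts the independence of $J$.

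The vertical line through the left side of a tooth meets no other hole. That side and the segments drawn from its two ends therefore span the slab. It follows that every row is divided inside every narrow part.

Consequently, a ground rectangle meets at most two consecutive periods. If it meets two, it misses the wide part of the second. Label each ground rectangle by the first period it meets. The error is $0$ on the wide parts and at most $1$ on each of the $npet$ entries of the narrow parts.

**Proof of (iii):** The ground has at most $K-h=3h+1-\kappa$ rectangles. Lemma 8(i) gives $g-\lambda-\chi\ge\kappa$. Thus at least $\kappa$ bars are cuts, and $\lambda+\chi\le v$.

Since $\mathrm{ind}(G)<\kappa$, two of these bars belong to adjacent vertices $u<w$. In the band of their edge, let $Z$ be the closed region between heights $uH$ and $wH$, over all periods except the first and the last. The two bars cover the bottom and the top of $Z$, and $Z$ meets no hole.

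Fix a row of $Z$. A vertical cut that divides this row either has both ends in $Z$, and is loose, or crosses one of the two bars. There are therefore at most $\lambda+\chi\le v$ such cuts.

At least $t-2-v$ periods of the row are undivided, and they lie in at most $v+1$ rectangles. So one rectangle contains $q$ whole consecutive periods of the row, where
$$q\ge\frac{t-2-v}{v+1}\ge\frac t{4v}\ge2.$$
It contains at least $W$ entries of each of $q$ consecutive integer labels. Its loss is at least
$$\frac{W(q^3-q)}{12}\ge\frac{Wq^3}{16}\ge\frac{Wt^3}{1024v^3}.\qquad∎$$

**Proof of Theorem 10.** Let $C$ be a large integer constant for which $Ca$ and $Cb$ are integers. Put
$$j+1=v^{Cb},\qquad t=v^{C(a-b)},\qquad W=v^{C(1-a)},\qquad c=2j+1.$$
Place $c$ copies of the board side by side, so that $N=c\cdot n\cdot et(p+W)$. Let $M=N^2$. In copy $i\in[c]$, add $3iM$ to every ground label, and give every hole entry the label $3iM-M$. This defines $D$. Set $k=cK$ and $A=c\cdot npet$. The construction takes polynomial time.

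**Case (i): $\mathrm{ind}(G)\ge\kappa$.** Lemma 9(ii), applied to each copy, gives $\mathrm{opt}_k(D)\le A$.

**Case (ii): $\mathrm{ind}(G)<\kappa$.** We show that
$$\mathrm{opt}_{k+j}(D)\ge\frac{cWt^3}{4096v^4}. \tag{3}$$
A rectangle that meets two copies, or mixes ground and hole entries, contains two labels at distance at least $M$. Its loss is at least $M^2/2\ge N^3\ge cWt^3$. We may therefore assume that the partition consists of a pure partition of each copy.

Suppose that $c'$ copies use at most $K$ rectangles. By Lemma 9(i),
$$c'(K-v)+(c-c')(K+1)\le cK+j.$$
Hence $c'\ge(c-j)/(v+1)\ge c/(4v)$. Lemma 9(iii), applied to these copies, proves (3).

**The parameters.** We have $npe=O(v^3\log v)$ and $t\le K=O(v^2t)$. For large $v$, it follows that
$$v^C\le N\le v^{C+4},\qquad v^{Ca}\le k\le v^{Ca+3}.$$
In particular, $kN/(j+1)^2\le v^7Wt^2$. The ratio of (3) to $A$ is
$$\frac{Wt^2}{4096v^4\cdot npe}>\frac{Wt^2}{v^8}\ge N^{-15/C}\cdot\frac{kN}{(j+1)^2}.$$
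A sufficiently large $C$ gives the stated gap and the stated ranges of $k$ and $j$. ∎

**Proof of Corollary 11.** Apply Theorem 10 with $a=1$, $b=0$ and $\delta/2$. Then $j=0$, and the gap is at least $N^{2-\delta}$.

These instances have $n<m$. Append $m-n$ rows of zeros and increase $k$ by one. Case (i) is unchanged. In Case (ii), a rectangle that mixes old and new entries has loss at least $M^2/2$. Otherwise the new rows use at least one rectangle, and (3) still holds. The new signal has $m^2$ entries, and the gap is at least $m^{2-\delta}\ge(m^2)^{1-\delta}$. ∎

## C Binary Signals

Round the values of a segmentation $s$ to the nearest of $0$ and $1$. Each entry where the result differs from a binary signal $D$ contributes at least $1/4$ to $\ell(D,s)$. So there are at most $4\ell(D,s)$ such entries, which we call *mistakes*.

**Proof of Theorem 12(i).** By transposing, assume that $m\le n$. Let $z^*$ be a rounded optimal segmentation, with $E\le4\,\mathrm{opt}_k(D)$ mistakes. If $E\ge n$, the zero matrix has loss at most $Em$, which suffices.

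Otherwise, some residue class of rows modulo $E+1$ contains no mistake. Let $\pi(i)$ be the row of this class nearest to row $i$, with ties broken downward. The map $\pi$ is monotone, and $|\pi(i)-i|\le E$.

Let row $i$ of $z$ be row $\pi(i)$ of $D$, which is also row $\pi(i)$ of $z^*$. Preimages of intervals under $\pi$ are intervals, so $z$ is a $k$-segmentation.

Consecutive rows of $z^*$ differ at fewer than $k$ places. Hence $z$ and $z^*$ differ in at most $2kE$ rows, and
$$\ell(D,z)\le E+2kEm\le12km\cdot\mathrm{opt}_k(D).$$
The algorithm tries the zero matrix, and every $E<n$ with every residue class. It tests the candidates by Fact 3 and returns the best feasible one. ∎

**Proof of Theorem 12(ii).**

**The board.** Put $H=2e+3$. Use $v+1$ levels of height $H$ and $e$ bands of $4v+6$ columns.

Vertex $u$ has two unit square anchors. One is directly above height $uH$, in column $2u$ of band $\min I_u$. The other is directly below height $uH$, in column $2v+5+2u$ of band $\max I_u$. They define the bar of $u$.

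An edge $f$ that joins $u<w$ has three holes in band $f$. Each lies in row $2f+1$ of its level:

- a unit square on level $u-1$, in column $2v+3$;
- a *rod* on level $u$, in columns $2v+2$ and $2v+3$;
- a unit square on level $w$, in column $2v+5$.

The entry in the rod's row and in column $2v+4$ is its *tip*. The rod is *long* if the tip is added to it, and *short* otherwise. A *state* specifies which rods are long. In every state there are $h=2v+3e$ holes. The *picture* of a state is $1$ on the holes and $0$ on the ground.

**Its chords.** The only holes with collinear horizontal sides are the two anchors of a vertex. The only holes with collinear vertical sides are a short rod and its lower square, or a long rod and its upper square. So the chords are the $v$ bars and one vertical chord per edge.

The chord of a short rod crosses only the bar of $u$. By (1), the chord of a long rod crosses only the bar of $w$. We say that the edge *points to* the vertex whose bar it crosses.

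**Claim.** Let $k=4h+1-e-\kappa$. Some picture is a $k$-segmentation if and only if $\mathrm{ind}(G)\ge\kappa$.

*Proof.* Given an independent set $J$ of size $\kappa$, point every edge to a vertex outside $J$. The bars of $J$ and the $e$ vertical chords are pairwise disjoint. Lemma 8(ii) gives at most $k$ rectangles, including the holes.

Conversely, partition a picture into at most $k$ constant rectangles. Let $J$ be the set of vertices whose bars are cuts, and let $e(J)$ count the edges inside $J$. If the chord of such an edge is a cut, it creates a crossing. Therefore
$$g-\chi\le|J|+e-e(J)\le e+\mathrm{ind}(G),$$
where the second inequality follows by deleting one endpoint of each edge inside $J$. Lemma 8(i) now gives $k\ge4h+1-e-\mathrm{ind}(G)$. ∎

**Stretching.** Call the rows and columns that contain tips *thin*. Start from the picture in which all rods are short, and repeat every row and column that is not thin $W$ times. Repeat the first row or column further to obtain a square signal $D$. Its side is $n=O(v^2W)$.

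**Case (i): $\mathrm{ind}(G)\ge\kappa$.** Every tip is still a single entry. Stretching the picture from the claim gives $\mathrm{opt}_k(D)\le e$.

**Case (ii): $\mathrm{ind}(G)<\kappa$.** Suppose that $\mathrm{opt}_k(D)<W/4$. A rounded optimal segmentation then has fewer than $W$ mistakes. From each group of repeated rows choose one without mistakes, and do the same for the columns. Keep all thin rows and columns.

The resulting submatrix $z$ is a $k$-segmentation of the original frame. It agrees with the initial picture, except possibly where a thin row meets a thin column.

If such an entry is not a tip, its four neighbors are ground entries, and none of them lies in both a thin row and a thin column. So all four equal $0$ in $z$. If the entry equals $1$, it forms a rectangle by itself, and we relabel it $0$. After these changes $z$ is the picture of a state, which contradicts the claim.

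The gap is thus at least $W/(4e)$. Since $k=O(v)$, it exceeds $k^\gamma n^{1-\delta}$ when $W=v^C$ for an integer constant $C>(\gamma+3)/\delta$ and $v$ is large. ∎

## D Balanced Partition

**Proof of Theorem 14.** The matrix $D-\bar D$ sums to zero on every block. Hence
$$\tilde\ell(s)-\ell(D,s)=2\langle D-\bar D,\,s-\bar D\rangle=2\langle D-\bar D,\,s\rangle, \tag{4}$$
and blocks on which $s$ is constant contribute nothing.

**Proof of (i):** Let $s^*$ be an optimal $k$-segmentation, with loss $\Lambda$. Extend the sides of its rectangles to full lines. Add lines until every strip of more than one row, or of more than one column, carries at most $\tau=\varepsilon^2\Lambda/(64k)$ of this loss.

To do so, scan the rows in order and isolate any row that would raise the loss of the current strip above $\tau$. Each isolation uses up more than $\tau$ of the loss, so $O(k/\varepsilon^2)$ lines suffice. Treat the columns in the same way. The resulting grid has $O(k^2/\varepsilon^4)$ blocks.

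The rectangles of a query $s$ have at most $4k$ sides. So the blocks on which $s$ is not constant lie in a union $Z$ of at most $4k$ strips, each of width greater than one. Write $\ell=\ell(D,s)\ge\Lambda$. Since $s^*$ is constant on each block,
$$\|D-\bar D\|_Z\le\|D-s^*\|_Z\le\frac{\varepsilon\sqrt\ell}4 .$$
By the triangle inequality, $\|s-\bar D\|_Z\le2\sqrt\ell$. By (4) and Cauchy–Schwarz, $|\tilde\ell(s)-\ell|\le\varepsilon\ell$.

**Proof of (ii):** Let $r=\lfloor(k-1)/2\rfloor$, and let $n$ be the largest even integer that is at most $r/(200\varepsilon^2)$. Then $n\ge r$ and $n=\Omega(k/\varepsilon^2)$. Consider the $n\times n$ signal
$$D(i,c)=(-1)^i+(-1)^c,$$
for which $\|D\|^2=2N$.

Suppose that $\mathcal B$ has at most $N/2$ blocks. At least $N/2$ entries then lie in blocks of size greater than one. The variance of $D$ on such a block is at least $8/9$, since this holds for an alternating sign sequence of any length greater than one. Thus
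$$\langle D-\bar D,D\rangle=\|D-\bar D\|^2\ge4N/9.$$
By symmetry, we may assume that $\sum_{i,c}(-1)^i(D-\bar D)(i,c)\ge2N/9$.

Take the $r$ rows that contribute most to this sum. Let $s(i,c)=(-1)^i\sqrt{n/r}$ on these rows and $s=0$ elsewhere. Then $s$ is a tree with at most $2r+1\le k$ leaves. Also $\|s\|^2=N$, so $\ell(D,s)\le6N$. By (4),
$$\tilde\ell(s)-\ell(D,s)\ge\frac{4N}9\sqrt{\frac rn}\ge\frac{4\sqrt{200}}9\,\varepsilon N>6\varepsilon N\ge\varepsilon\,\ell(D,s).$$
Every block coreset of $D$ therefore has more than $n^2/2=\Omega(k^2/\varepsilon^4)$ blocks. ∎
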